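\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prox}{\operatorname{Prox}_{\eta,h}}

\title{A Short Convergence Proof for Decoupled Asynchronous Proximal Stochastic Gradient Descent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decoupled asynchronous proximal SVRG (DAP-SVRG), the workers take the proximal steps and the server adds their stale increments. Huo, Gu and Huang gave a linear convergence rate for this method on strongly convex problems. We derive their rate, with better constants, by applying one delay-free inequality to three pairs of points. Their lemma on the delayed variance is not needed. The original proof uses two conditions that its theorem does not list, one on the decrease per step and one on the snapshot. We assume both only in expectation, and show that the theorem is false if either is dropped. For last-iterate snapshots, the same argument gives linear convergence without the second condition, at the cost of a logarithm in the constants.
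\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}
\min_{x\in\mathbb{R}^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the losses $f_i$ are smooth and convex, their average is strongly convex, and the convex regularizer $h$ may be nonsmooth. We write $x^*$ for the minimizer and $F(x)=P(x)-P(x^*)$ for the objective gap.

Variance reduction \cite{jz} lets a stochastic gradient method converge linearly with a constant learning rate, and Xiao and Zhang \cite{xz} extended it to composite objectives. Asynchronous versions for smooth problems are analyzed in \cite{reddi,mania}. For composite problems, Meng et al.\ \cite{meng} treat the traditional scheme, where the server evaluates the proximal operator. Pedregosa et al.\ \cite{pedregosa} treat a shared-memory variant of SAGA under a sparsity condition.

Li et al.\ \cite{li} moved the proximal step to the workers. Huo, Gu and Huang \cite{hgh} combined this decoupling with variance reduction, and their main theorem is a linear rate for the resulting method, DAP-SVRG. We know of no other proof of that theorem. Their argument compares the stale gradient estimator with an undelayed one, bounds the difference by subgradient residuals, bounds those residuals by the variance again, and solves the resulting inequality. It then feeds this bound into a distance recursion, which uses an auxiliary exact proximal step.

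In this paper we avoid all of these comparisons. A stale iterate is just a point, and the serial one-step inequality holds there as it does anywhere else. One application of it bounds the increments, a second bounds the gap at the points the workers read, and a third passes to the server's iterates. The third application also fills a gap in \cite{hgh}, where sums over these two sequences are identified although an iterate may be read several times or never.

The statement of the theorem needs care. Appendix B of \cite{hgh} assumes that $P(x_t)-P(x_t')\le\varepsilon F(x_t)$, where $x_t'$ is the proximal step from $x_t$; this defines the constant $\varepsilon$ in the rate. It also uses $mF(\tilde x_{s+1})\le\sum_t F(x_t)$ for the next snapshot $\tilde x_{s+1}$. That is automatic for an averaged snapshot, but not for the last iterate, which the pseudocode of \cite{hgh} takes. We list these conditions as Assumptions \ref{a:eps} and \ref{a:snap}. Section \ref{s:ex} shows that no proof of the stated rate can omit either one.

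\section{Decoupled Asynchronous Proximal Stochastic Gradient Descent with Variance Reduction (DAP-SVRG)}
Let $\Prox(u)=\arg\min_y\{\frac1{2\eta}\|y-u\|^2+h(y)\}$, with the Euclidean norm. Given the snapshot $\tilde x$ and a sample $i$, the proximal step from a point $x$ is
\begin{equation}\label{e:step}
x'=\Prox(x-\eta v),\qquad v=\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x).
\end{equation}
We write $\E_i$ for the average over $i\in\{1,\dots,n\}$. An epoch consists of $m$ updates, numbered from $0$. Update $t$ is computed from an iterate $x_{d(t)}$ of the same epoch, with $0\le d(t)\le t$. Algorithms \ref{alg:w} and \ref{alg:s} describe the worker and the server.

\begin{algorithm}[ht]
\caption{DAP-SVRG (Worker)}\label{alg:w}
\begin{algorithmic}
\STATE Read $x_{d(t)}$, draw a sample $i_t$, and form $x_{d(t)}'$ by (\ref{e:step}).
\STATE Return the increment $\Delta_t=x_{d(t)}'-x_{d(t)}$.
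\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{DAP-SVRG (Server)}\label{alg:s}
\begin{algorithmic}
\FOR{$s=0,1,\dots$}
\STATE Set $x_0=\tilde x=\tilde x_s$, and synchronize the workers on $\tilde x$ and $\nabla f(\tilde x)$.
\STATE For $t=0,\dots,m-1$, set $x_{t+1}=x_t+\Delta_t$.
\STATE Choose the next snapshot $\tilde x_{s+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the analysis of \cite{hgh}, the sample $i_t$ is uniform on $\{1,\dots,n\}$ and independent of $d(t)$ and of the earlier updates. See \cite{pedregosa} for a discussion of this model.

\section{Convergence Analysis}
The first four assumptions are those of \cite{hgh}. Smoothness is stated for each $f_i$, as it is used there.

\begin{assumption}\label{a:sc}
The function $f$ is $\mu$-strongly convex. In particular, $F(x)\ge\frac\mu2\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
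\end{assumption}

\begin{assumption}
The regularizer $h:\mathbb{R}^d\to\mathbb{R}$ is convex.
\end{assumption}

\begin{assumption}\label{a:delay}
The delays satisfy $t-d(t)\le\tau$.
\end{assumption}

The next two are the conditions used in Appendix B of \cite{hgh}, weakened by taking expectations.

\begin{assumption}\label{a:eps}
In every epoch, $P(x_t)-\E_iP(x_t')\le\varepsilon F(x_t)$ for $0\le t<m$.
\end{assumption}

\begin{assumption}\label{a:snap}
In every epoch, $\E F(\tilde x_{s+1})\le\frac1m\sum_{t=0}^{m-1}\E F(x_t)$.
\end{assumption}

When $h=0$, Assumption \ref{a:eps} holds with $\varepsilon=2L\eta$, since its left side is at most $\eta\|\nabla f(x_t)\|^2$. For nonsmooth $h$ it is a real restriction. Assumption \ref{a:snap} holds for the average of $x_0,\dots,x_{m-1}$ and for a uniformly chosen one of them. It holds for $x_m$ if, for example, $\E F(x_t)$ is nonincreasing.

Our only lemma does not involve delays. It combines Assumption \ref{a:eps} with the serial estimates of \cite{xz}, which we reprove in Appendix \ref{s:A}. Throughout, put
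\[
\delta=\varepsilon+4L\eta,\qquad k=\tau^2+2\tau+2 .
\]

\begin{lemma}\label{lem}
Let Assumptions \ref{a:sc}--\ref{a:eps} hold and let $L\eta\le\frac12$. For $x\in\{x_0,\dots,x_{m-1}\}$ and any point $z$ that does not depend on $i$,
\begin{equation}\label{e:lem}
F(x)\le F(z)+\frac{\|x-z\|^2-\E_i\|x'-z\|^2}{2\eta}+\delta F(x)+4L\eta F(\tilde x).
\end{equation}
\end{lemma}

Three applications of the lemma give the main result.

\begin{theorem}\label{thm}
Let Assumptions \ref{a:sc}--\ref{a:snap} hold and let $k\delta<1$. Then
\begin{equation}\label{e:rate}
\E F(\tilde x_{s+1})\le\rho_*\,\E F(\tilde x_s),\qquad
\rho_*=\frac{\frac1{\mu\eta m}+4kL\eta}{1-k\varepsilon-4kL\eta}.
\end{equation}
\end{theorem}

For instance, $\rho_*\le\frac12$ when $k\delta\le\frac15$ and $m\ge5/(\mu\eta)$.

Theorem \ref{thm} contains the theorem of \cite{hgh} on its whole parameter range. To see this, put $K=2\tau^2+3$ and $D=1-8L^2\eta^2\tau^2$. After dividing its numerator and denominator by $2\eta m$, the rate of \cite{hgh} reads
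\begin{equation}\label{e:old}
\rho=\frac{\frac1{\mu\eta m}+8KL\eta/D}{1-K\varepsilon-8KL\eta/D-8KL^2\eta^3\tau\varepsilon/D},
\end{equation}
where $\eta$ and $\varepsilon$ are small enough for $D$ and the denominator to be positive. Since $K-k=(\tau-1)^2\ge0$ and $D\le1$, the rate (\ref{e:rate}) has a smaller numerator and a larger denominator. Hence $k\delta<1$ and $\rho_*<\rho$.

For the last-iterate snapshot we can do without Assumption \ref{a:snap}, with a different constant. This supplement is not used in the proof of Theorem \ref{thm}.

\begin{theorem}\label{thm:last}
Let Assumptions \ref{a:sc}--\ref{a:eps} hold, let $\tilde x_{s+1}=x_m$, and put $\ell=k(3+\ln m)$. If $\ell\delta<1$, then
\[
\E F(\tilde x_{s+1})\le\left(\frac1{\mu\eta m}+\frac{\ell(\varepsilon+8L\eta)}{1-\ell\delta}\right)\E F(\tilde x_s).
\]
\end{theorem}

This factor is at most $\frac12$ when $m=\lceil4/(\mu\eta)\rceil$ and $\ell(\varepsilon+8L\eta)\le\frac15$.

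\section{Examples}\label{s:ex}
We now show that the rate (\ref{e:old}) needs both extra conditions. The examples have $n=1$, so the gradients are exact.

\subsection{Without the Decrease Condition}
Take $f(x)=x^2/2$ and $h(x)=|x|$ on $\mathbb{R}$, with $0<\eta<1$, $x_0=\eta$ and $m$ even. Let two workers always read together, so that $d(t)=2\lfloor t/2\rfloor$ and $\tau=1$. The proximal step sends $\pm\eta$ to $0$, so the iterates are
\[
\eta,\ 0,\ -\eta,\ 0,\ \eta,\ \dots
\]
With last-iterate snapshots, $F(\tilde x_s)$ never decreases. A uniformly chosen snapshot satisfies Assumption \ref{a:snap} and gives $\E F(\tilde x_1)=\frac12F(\tilde x_0)$. Yet (\ref{e:old}) is arbitrarily small for small $\eta,\varepsilon$ and large $m$.

\subsection{Without the Snapshot Condition}
Even under Assumption \ref{a:eps}, an epoch can end at a worse point than it started from.

\begin{proposition}\label{prop}
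Let $L=\mu=1$, $\tau=9$ and $0<\varepsilon\le10^{-3}$. For every sufficiently large integer $N$ there is a run with $\eta=1/(5N)$, $m=10N$ and last-iterate snapshots that satisfies Assumptions \ref{a:sc}--\ref{a:eps} and has $F(\tilde x_1)>F(\tilde x_0)$.
\end{proposition}

For these parameters, (\ref{e:old}) tends to $1/(2-330\varepsilon)<1$ as $N\to\infty$.

\section{Conclusion}
The linear rate of DAP-SVRG follows from the serial one-step inequality, applied at $(x_{d(t)},x_{d(t)})$, $(x_{d(t)},x^*)$ and $(x_t,x_{d(t)})$. The delay bound enters only through the Cauchy--Schwarz inequality, and the resulting constant is smaller than the original one. Neither of the two extra conditions in the original proof can be dropped at that rate, although the snapshot condition can be traded for a logarithmic factor.

\appendix

\section{Proof of Lemma \ref{lem}}\label{s:A}
Both estimates below are due to Xiao and Zhang \cite{xz}. Absorbing the noise by Young's inequality is also standard; see, for example, \cite{fl}.

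\begin{proof}
Put $\xi=v-\nabla f(x)$, so that $\E_i\xi=0$. The point $x'$ minimizes the $\frac1\eta$-strongly convex function
\[
Q(y)=f(x)+\langle v,y-x\rangle+\tfrac1{2\eta}\|y-x\|^2+h(y).
\]
Smoothness, $\frac L2\le\frac1{4\eta}$ and $-\langle\xi,x'-x\rangle\le\eta\|\xi\|^2+\frac1{4\eta}\|x'-x\|^2$ give
\[
P(x')\le Q(x')+\eta\|\xi\|^2\le Q(z)-\tfrac1{2\eta}\|x'-z\|^2+\eta\|\xi\|^2 .
\]
Apply $\E_i$. By Assumption \ref{a:eps}, $\E_iP(x')\ge P(x)-\varepsilon F(x)$. By convexity of $f$, $\E_iQ(z)\le P(z)+\frac1{2\eta}\|x-z\|^2$. So it remains to show that $\E_i\|\xi\|^2\le4L(F(x)+F(\tilde x))$.

The function $\phi_i(y)=f_i(y)-f_i(x^*)-\langle\nabla f_i(x^*),y-x^*\rangle$ is nonnegative and $L$-smooth. Evaluating it at $y-\nabla\phi_i(y)/L$ shows that $\|\nabla\phi_i(y)\|^2\le2L\phi_i(y)$. Also $\E_i\phi_i\le F$, because $-\nabla f(x^*)\in\partial h(x^*)$. Since $\xi$ equals $\nabla\phi_i(x)-\nabla\phi_i(\tilde x)$ minus its mean,
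\[
\E_i\|\xi\|^2\le2\E_i\|\nabla\phi_i(x)\|^2+2\E_i\|\nabla\phi_i(\tilde x)\|^2\le4L\bigl(F(x)+F(\tilde x)\bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{s:B}
\begin{proof}
The lemma applies, since $k\delta<1$ forces $L\eta<\frac18$. Condition on the history before epoch $s$, and write $\Eb=\frac1m\sum_{t=0}^{m-1}\E$. Put $r_t=x_t-x_{d(t)}$ and
\[
M=\max\bigl\{\Eb F(x_t),\ \Eb F(x_{d(t)})\bigr\},\qquad W=\delta M+4L\eta F(\tilde x).
\]
For $x=x_t$ or $x=x_{d(t)}$, the last two terms of (\ref{e:lem}) together average to at most $W$.

\emph{Step 1: $x=z=x_{d(t)}$.} The lemma gives $\Eb\|\Delta_t\|^2\le2\eta W$. Each $r_t$ is a sum of at most $\tau$ increments, and each increment occurs in at most $\tau$ of these sums. By Cauchy--Schwarz,
\begin{equation}\label{e:cs}
\Eb\|r_t\|^2\le2\eta\tau^2W,\qquad \Eb\langle\Delta_t,r_t\rangle\le2\eta\tau W .
\end{equation}

\emph{Step 2: $x=x_{d(t)}$, $z=x^*$.} Expanding the squares, as in \cite{mania,li}, shows that for any $z$,
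\begin{equation}\label{e:id}
\|x_{d(t)}-z\|^2-\|x_{d(t)}'-z\|^2=\|x_t-z\|^2-\|x_{t+1}-z\|^2+2\langle\Delta_t,r_t\rangle .
\end{equation}
The distances on the right telescope, and $\|x_0-x^*\|^2\le2F(\tilde x)/\mu$. The lemma and (\ref{e:cs}) therefore give
\[
\Eb F(x_{d(t)})\le\frac{F(\tilde x)}{\mu\eta m}+(2\tau+1)W .
\]

\emph{Step 3: $x=x_t$, $z=x_{d(t)}$.} Dropping the negative term in (\ref{e:lem}) and using (\ref{e:cs}),
\[
\Eb F(x_t)\le\Eb F(x_{d(t)})+(\tau^2+1)W .
\]

Steps 2 and 3 show that $M\le F(\tilde x)/(\mu\eta m)+kW$, which rearranges to $M\le\rho_*F(\tilde x)$. Take expectations and apply Assumption \ref{a:snap}.
\end{proof}

\section{Proof of Theorem \ref{thm:last}}
We combine the same three steps with the suffix-average argument of Shamir and Zhang \cite{sz}.

\begin{proof}
Condition as before, and append the first update of the next epoch as update $m$, with $d(m)=m$. This update has $\xi=0$, so (\ref{e:lem}) holds for it with the old snapshot as well. Put $F_t=\E F(x_t)$ and redefine
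\[
M=\max_{0\le t\le m}\max\{F_t,\ \E F(x_{d(t)})\},\qquad W=\delta M+4L\eta F_0 .
\]
Step 1 now gives $\E\|\Delta_t\|^2\le2\eta W$ for every $t\le m$, so (\ref{e:cs}) holds for each $t$ with $\E$ in place of $\Eb$. For $z\in\{x^*,x_0,\dots,x_t\}$, which is independent of $i_t$, Steps 2 and 3 without averaging give
\begin{equation}\label{e:one}
F_t\le\E F(z)+\frac{\E\|x_t-z\|^2-\E\|x_{t+1}-z\|^2}{2\eta}+kW .
\end{equation}

Fix $T\le m$, and let $A_j$ be the mean of $F_{T-j},\dots,F_T$. Summing (\ref{e:one}) over these indices with $z=x_{T-j}$ gives $A_j\le F_{T-j}+kW$. Hence $jA_{j-1}=(j+1)A_j-F_{T-j}\le jA_j+kW$ for $1\le j\le T$, and so
\begin{equation}\label{e:suffix}
F_T=A_0\le A_T+k(1+\ln m)W\le F_0+k(2+\ln m)W .
\end{equation}
The lemma with $x=x_{d(T)}$ and $z=x_T$ gives $\E F(x_{d(T)})\le F_T+(\tau^2+1)W$. Thus $M\le F_0+\ell W$, which implies $W\le(\varepsilon+8L\eta)F_0/(1-\ell\delta)$.

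Finally take $T=m$. Summing (\ref{e:one}) with $z=x^*$ gives $A_m\le F_0/(\mu\eta m)+kW$. By the first inequality in (\ref{e:suffix}), $F_m\le F_0/(\mu\eta m)+\ell W$. Insert the bound on $W$ and take expectations.
\end{proof}

\section{Proof of Proposition \ref{prop}}
The vectors $b_j$ below are adapted from the lower bound of Harvey et al.\ \cite{harvey} for subgradient descent. We add a block of coordinates that makes the proximal step select the intended subgradient, and one coordinate that enforces Assumption \ref{a:eps}.

\begin{proof}
Dividing $P$ by $5N$ and multiplying $\eta$ by $5N$ leaves the iterates unchanged, so we work with $\eta=1$ and $L=\mu=1/(5N)$. Put $q=1-10\mu=1-2/N$. For large $N$ we have $q^N\ge\frac1{10}$.

\emph{The instance.} Let $e_0,\dots,e_{N+1}$ be the standard basis of $\mathbb{R}^{N+2}$. Define $b_0,\dots,b_N$ and $p_0,\dots,p_N$ by
\[
b_j=\sum_{i<j}\frac{e_i}{20(N-i)}-e_j,\qquad p_0=0,\qquad p_{j+1}=qp_j-b_j .
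\]
Coordinate $i$ of $p_j$ is $0$ for $j\le i$ and $1$ for $j=i+1$. Each of the fewer than $N-i$ later steps multiplies it by $q$ and subtracts $1/(20(N-i))$. It therefore lies in $[\frac1{20},1]$ for $i<j\le N$. On the coordinates $i<j$, the vector $b_j$ is positive and at least as large as every $b_l$. Consequently, for all $j$ and $l$,
\begin{equation}\label{e:b}
\langle b_j,p_j\rangle\ge\max\{0,\langle b_l,p_j\rangle\},\qquad \langle b_N,p_N\rangle\ge\frac{\ln N}{400}.
\end{equation}
Choose $w>0$ with $\frac\mu2w^2=900/\varepsilon$. In $\mathbb{R}^{N+2}\times\mathbb{R}^{N+2}\times\mathbb{R}$, set
\begin{gather*}
g_j=(qe_j-e_{j+1},\ b_j,\ 0),\qquad z_j=(10e_j,\ 10p_j,\ q^jw),\\
f(x)=\tfrac\mu2\|x\|^2,\qquad h(x)=\max\{0,\langle g_0,x\rangle,\dots,\langle g_N,x\rangle\}.
\end{gather*}
Then $x^*=0$, $F=P$, $\|g_j\|\le2$ and $z_{j+1}=qz_j-10g_j$.

\emph{The first epoch.} Let $g$ be $0$ or some $g_l$ with $l\ne j$. The first block and (\ref{e:b}) give $\langle g_j-g,z_j\rangle\ge10q$. For $y=(1-\mu)z_j-g_j$ and large $N$, it follows that
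\[
\langle g_j-g,y\rangle\ge10q(1-\mu)-8>0 .
\]
Thus $g_j\in\partial h(y)$, which means that $z_j'=y$. Start from $x_0=z_0$ and take $d(t)=10\lfloor t/10\rfloor$. Since $z_j+10(z_j'-z_j)=z_{j+1}$, we get $x_{10j}=z_j$. Now $F(z_0)\le50\mu+900/\varepsilon+10$, whereas $F(z_N)\ge\langle g_N,z_N\rangle\ge(\ln N)/40$. So $F(x_m)>F(x_0)$ for large $N$.

\emph{Assumption \ref{a:eps}.} Each $x\in\{x_0,\dots,x_m\}$ lies on a segment $[z_j,z_{j+1}]$. Hence $\|x\|=O(\sqrt N)$, and $\mu\|x\|\le1$ for large $N$. As $h$ is $2$-Lipschitz, both $x-x'$ and every subgradient of $P$ at $x$ have norm at most $3$. Therefore $P(x)-P(x')\le9$, while the last coordinate alone gives $F(x)\ge9/\varepsilon$.

Run all later epochs without delay, and continue the numbering as $x_{m+j+1}=x_{m+j}'$. The map $x\mapsto x'$ is a $(1-\mu)$-contraction, so $\|x_{m+j}-x_{m+j}'\|\le3(1-\mu)^j$. For $j\ge1$, proximal optimality shows that $(1-\mu)(x_{m+j-1}-x_{m+j})$ is a subgradient of $P$ at $x_{m+j}$, and its norm obeys the same bound. The last coordinate shrinks by the factor $1-\mu$ at each step, so
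\[
P(x_{m+j})-P(x_{m+j}')\le9(1-\mu)^{2j}\le\varepsilon F(x_{m+j}).\qedhere
\]
\end{proof}

\end{document}
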